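\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{A Short Proof of the Stability Condition for Wireless Control with Variable Packet Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a wireless networked control system (WNCS), a longer control packet is lost less often but takes effect later. Huang, Liu, Li, Savkin and Vucetic studied a one-step controllable linear process whose controller picks each packet length from the age of information (AoI), where a packet of length $l$ is lost independently with probability $g(l)$. Under controllability and observability conditions on the disturbance and the cost, they showed that some policy has a finite average cost iff $g(l)\rho^{2l}<1$ for some $l$, where $\rho$ is the spectral radius of the system matrix. We give a short, self-contained proof of this theorem. Both directions follow from one observation: the AoI exceeds $i$ exactly when every packet contained in the last $i$ time slots is lost. The proof needs no semi-Markov decision process, stationary distribution, renewal cycle or auxiliary system. It also shows that, when the condition fails, the expected cost per slot tends to infinity under every policy based on past packet outcomes, including randomized and non-stationary ones.
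\end{abstract}

\section{Introduction}
Control applications of the Industrial Internet of Things often close a feedback loop over a radio link. In such a wireless networked control system (WNCS), the first design question is whether the link is good enough to keep the physical process stable.
In \cite{Schenato}, critical packet loss probabilities were derived for estimation and control.
In \cite{Sahai}, stabilization over a noisy channel was tied to the rate at which the error probability decays with delay.
In \cite{Gatsis}, a fixed code length was selected to balance latency against reliability in state estimation.
In \cite{Champati} and \cite{Etcibasi}, the performance of a control loop was expressed through the age of information (AoI) and through the distribution of the update intervals, respectively.

In \cite{Huang}, Huang \emph{et al.} allowed the packet length to change with the AoI. Their main theorem \cite[Theorem~2]{Huang} states that, in the model recalled below, a stabilizing stationary and deterministic policy exists iff $\min_{l} g(l)\rho^{2l}<1$. Here $g(l)$ is the loss probability at length $l$, and $\rho$ is the spectral radius of the system matrix.

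The proof in \cite{Huang}, which is the only one known to us, has several stages. The cost is first rewritten as a ratio of stationary averages of a semi-Markov decision process. Fixed lengths are then treated through their stationary distribution, an inequality from \cite{HuangJIoT} and a series criterion from \cite{Schenato}. For necessity, the system is compared with a virtual one whose AoI resets to $1$. The virtual cost is written as a second ratio, over cycles between successes, and is bounded with a growth estimate whose proof is omitted. Cycles between successes also underlie the related results for Markov and semi-Markov channels in \cite{LiuMarkov,LiuSemi}, and \cite{LiuMarkov} develops element-wise bounds on matrix powers to obtain its growth estimate.

In this paper, we avoid these stages by fixing a time slot and looking back over a window of fixed size. The contributions are as follows.

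1) We prove both stability theorems of \cite{Huang}, under their original hypotheses, from a single finite sum for the expected cost in one slot. Sufficiency reduces to the root test. Necessity reduces to the fact that the terms of a convergent series tend to zero. The only result we quote is Gelfand's formula for the spectral radius.

2) With no additional work, we obtain a stronger converse. It covers every policy based on past packet outcomes, every set of allowed lengths, and non-monotone $g$. It also gives a lower bound on the cost in each slot that is the same for all these policies.

Several ingredients are not new. The model, the criterion, the use of a fixed length for sufficiency, and the product of loss probabilities along a run of failures come from \cite{Huang}. Writing the state as the disturbance accumulated over the AoI is standard \cite{Champati,Huang}. Weighing a delay tail against the growth of the process is the idea behind anytime reliability \cite{Sahai}, and our last step uses the Hankel factorization of realization theory \cite{HoKalman}. What we add is the window argument, which bounds the AoI tail of the actual system at every finite time.

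\section{System Model}\label{sec:model}
We use the model of \cite{Huang}. The process state $\bx_t\in\mathbb{R}^n$ obeys
\begin{equation}\label{plant}
\bx_{t+1}=\bA\bx_t+\bB\bu_t+\bw_t,\qquad t\in\NN=\{1,2,\dots\},
\end{equation}
where $\bu_t\in\mathbb{R}^m$ is the control input. The disturbances $\bw_1,\bw_2,\dots$ are independent, with mean zero and covariance $\bR$. They are Gaussian in \cite{Huang}, which we do not need. The initial state $\bx_1$ is independent of them and has a finite second moment. We write $\rho$ for the spectral radius of $\bA$, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Controller-Side Operation}
Packets are sent back to back from slot $1$, with lengths in a nonempty set $\LL\subseteq\NN$. The main theorem of \cite{Huang} has $\LL=\NN$. A packet of length $l$ that starts in slot $s$ occupies slots $s,\dots,s+l-1$ and carries the predictive command $\bK\bA^{l-1}\bx_s$. It is lost with probability $g(l)\in[0,1]$. Each loss is decided by fresh randomness, independent of the past, of $\bx_1$ and of all disturbances.

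\begin{assumption}[One-step controllability \cite{Huang}]\label{deadbeat}
The gain $\bK$ satisfies $\bA+\bB\bK=\mathbf{0}$.\footnote{The theorems of \cite{Huang} are stated and proved under this assumption. A footnote there mentions an extension to multi-step controllable systems, which we do not treat.}
\end{assumption}

\subsection{Actuator-Side Operation}
The command in a delivered packet is applied in the last slot of that packet. In all other slots, $\bu_t=\mathbf{0}$. The AoI is $d_t=t-s$, where $s$ is the starting slot of the latest packet delivered before slot $t$. If there is no such packet, then $d_t=d_1+t-1\ge t$, where $d_1\in\NN$ is given.

Suppose that the latest delivered packet starts in slot $s$ and has length $l$. By \eqref{plant},
\[
\bx_{s+l}=(\bA+\bB\bK)\bA^{l-1}\bx_s+\sum_{j=s}^{s+l-1}\bA^{s+l-1-j}\bw_j .
\]
The first term vanishes, and no further input is applied before slot $t$. Hence $\bx_t=\sum_{j=s}^{t-1}\bA^{t-1-j}\bw_j$. If nothing has been delivered, the same formula holds with $s=0$ and $\bw_0\triangleq\bx_1$. In both cases,
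\begin{equation}\label{state}
\bx_t=\sum_{i=0}^{t-1}\mathbf{1}\{d_t>i\}\,\bA^i\bw_{t-1-i}.
\end{equation}

\section{Control Cost with Variable-Length Packets}
\subsection{Problem Formulation}\label{sec:problem}
A \emph{policy} selects each packet length in $\LL$ as a function of the outcomes of the earlier packets and, possibly, of an independent random seed. It is \emph{stationary and deterministic} if a packet starting in slot $s$ has length $\pi(d_s)$ for a fixed map $\pi:\NN\to\LL$. As in \cite{Huang}, the length does not depend on the value of $\bx_s$. The AoI process is therefore independent of $\bw_0,\bw_1,\dots$.

For a symmetric positive semidefinite weight $\bQ$, the cost in slot $t$ and the average cost \cite[Eq.~(8)]{Huang} are
\begin{equation}\label{cost}
J_t\triangleq\EE\big[\bx_t^\top\bQ\bx_t\big],\qquad
J\triangleq\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}J_t .
\end{equation}
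A policy \emph{stabilizes} the process if this limit exists and is finite.

\subsection{Window Form of the Cost}
Substitute \eqref{state} into $J_t$. The cross terms vanish by independence, because each contains a zero-mean factor $\bw_j$ with $j\ge1$. Thus
\begin{equation}\label{sum}
J_t=\sum_{i=0}^{t-1}\PP[d_t>i]\;\EE\big\|\sqrt{\bQ}\,\bA^i\bw_{t-1-i}\big\|^2 .
\end{equation}
For $i\le t-2$, the expectation in \eqref{sum} equals $\|\sqrt{\bQ}\,\bA^i\sqrt{\bR}\|^2$.

For $0\le i<t$, let the \emph{window} $W_{t,i}$ consist of the $i$ slots $t-i,\dots,t-1$. By definition, $d_t\le i$ iff some delivered packet starts no earlier than slot $t-i$ and ends no later than slot $t-1$. In other words,
\begin{equation}\label{window}
d_t>i\iff\text{all packets contained in $W_{t,i}$ are lost.}
\end{equation}
A packet that crosses either end of the window does not count in \eqref{window}, however long or reliable it is. This is why unbounded packet lengths will need no special treatment.

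\section{Stability Condition of the Control System}
We now bound the probability of the event \eqref{window}, from above for a fixed length and from below for an arbitrary policy.

\subsection{Fixed-Length Policies}
\begin{theorem}[Fixed-length scenario]\label{thm:fixed}
In the system of Section~\ref{sec:model}, under Assumption~\ref{deadbeat}, let $l\in\LL$ satisfy $g(l)\rho^{2l}<1$. Then the policy that always uses length $l$ has $\sup_t J_t<\infty$ and stabilizes the process.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1]$ with $g(l)\le\theta^l$ and $\theta\rho^2<1$. At most two packets meet $W_{t,i}$ without being contained in it, so the number $k$ of packets contained in it satisfies $kl\ge i-2l$. By \eqref{window},
\[
\PP[d_t>i]=g(l)^k\le\theta^{kl}\le\theta^{i-2l}.
\]
Hence the $i$th term of \eqref{sum} is at most $\kappa\,\theta^i\|\bA^i\|^2$, where $\kappa$ depends on neither $i$ nor $t$. Gelfand's formula \cite[Cor.~5.6.14]{Horn} states that $\|\bA^i\|^{1/i}\to\rho$. Since $\theta\rho^2<1$, these bounds are summable by the root test, and so $\sup_tJ_t<\infty$.

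For each $i$, the $i$th term of \eqref{sum} has period $l$ in $t$ once $t\ge i+2$, so its time average converges. By dominated convergence with the same bounds, the limit $J$ exists.
\end{proof}

\begin{remark}
This direction uses no condition on $\bQ$ or $\bR$. Its converse, under the conditions of Theorem~\ref{thm:var}, is the case $\LL=\{l\}$ of that theorem.
\end{remark}

\subsection{Variable-Length Policies}
Recall that $(\bA,\sqrt{\bR})$ is controllable, and $(\bA,\sqrt{\bQ})$ is observable, when the respective matrices
\begin{align*}
\mathcal{C}&=\big[\sqrt{\bR},\ \bA\sqrt{\bR},\ \dots,\ \bA^{n}\sqrt{\bR}\big],\\
\mathcal{O}&=\big[\sqrt{\bQ},\ \bA^\top\sqrt{\bQ},\ \dots,\ (\bA^{n})^\top\sqrt{\bQ}\big]^\top
\end{align*}
have rank $n$. Both $\bQ$ and $\bR$ may be singular.

\begin{theorem}[Variable-length scenario]\label{thm:var}
In the system of Section~\ref{sec:model}, under Assumption~\ref{deadbeat}, suppose that $(\bA,\sqrt{\bR})$ is controllable and $(\bA,\sqrt{\bQ})$ is observable. Then some stationary and deterministic policy stabilizes the process iff
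\begin{equation}\label{condition}
g(l)\rho^{2l}<1\quad\text{for some } l\in\LL .
\end{equation}
If \eqref{condition} fails, then $J_t\to\infty$ under every policy of Section~\ref{sec:problem}.
\end{theorem}

\begin{proof}
A fixed-length policy is stationary and deterministic, so Theorem~\ref{thm:fixed} gives sufficiency.

Suppose that \eqref{condition} fails. Then $\rho\ge1$, because $g\le1$, and $g(l)\ge\rho^{-2l}$ for all $l\in\LL$. Fix a policy and integers $0\le i<t$. Condition on the seed, if any, and reveal the packet outcomes in order until the next packet would start in slot $t-i$ or later. This determines the starting slot of that next packet. It also determines the lengths $l_1,l_2,\dots$ that the policy uses from then on for as long as every packet is lost.

Let $k\ge0$ be the number of packets in this sequence that fit in $W_{t,i}$, so that $l_1+\dots+l_k\le i$. If these $k$ packets are lost, then $d_t>i$ by \eqref{window}. This has conditional probability
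\[
g(l_1)\cdots g(l_k)\ge\rho^{-2(l_1+\dots+l_k)}\ge\rho^{-2i},
\]
where an empty product equals $1$. Averaging over the conditioning gives $\PP[d_t>i]\ge\rho^{-2i}$. With $\bM\triangleq\bA/\rho$, equation \eqref{sum} now yields
\begin{equation}\label{lower}
J_t\ge\sum_{i=0}^{t-2}\big\|\sqrt{\bQ}\,\bM^i\sqrt{\bR}\big\|^2 .
\end{equation}

The terms in \eqref{lower} do not tend to zero. If they did, then $\mathcal{O}\bM^i\mathcal{C}\to\mathbf{0}$ as $i\to\infty$, since the blocks of this matrix are
\[
\rho^{a+b}\sqrt{\bQ}\,\bM^{i+a+b}\sqrt{\bR},\qquad 0\le a,b\le n .
\]
As $\mathcal{O}$ has a left inverse and $\mathcal{C}$ has a right inverse, this would force $\bM^i\to\mathbf{0}$. That is impossible, because $\bM$ has an eigenvalue of modulus $1$. Hence $J_t\to\infty$, and so $J=\infty$.
\end{proof}

\begin{remark}
The case $\LL=\NN$ is \cite[Theorem~2]{Huang}, and the case $\LL=\{l\}$ is \cite[Theorem~1]{Huang}. Either some fixed length keeps $J_t$ bounded, or $J_t\to\infty$ for all policies of Section~\ref{sec:problem}. The criterion is therefore unchanged if stability is defined through $\limsup$ or $\liminf$ in \eqref{cost}, or by $\sup_tJ_t<\infty$.
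\end{remark}

\section{Numerical Examples}
The following examples can be checked by hand and are not used in the proofs.

First, take the scalar system of \cite{Huang}, with $\bA=1.2$, $\bB=\bQ=\bR=1$ and $g(l)=0.8\times0.5^{l-1}$. Then $g(l)\rho^{2l}=1.6\times0.72^l$, which is $1.152$ at $l=1$ and below $0.83$ for $l\ge2$. Every fixed length other than $1$ is thus stabilizing, in agreement with \cite{Huang}.

Second, keep this system and let $g(l)=1.44^{-l}$, so that every length lies on the boundary of \eqref{condition}. The bound \eqref{lower} becomes $J_t\ge t-1$. For $\bx_1=0$, the fixed length $1$ attains it in every slot, so \eqref{lower} cannot be improved in general.

Third, let $\bA=\left[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right]$, $\bB=\mathbf{I}$, $\bK=-\bA$ and $\bQ=\bR=\mathrm{diag}(1,0)$. The hypotheses of Theorem~\ref{thm:var} hold, and the terms in \eqref{lower} are $1,0,1,0,\dots$. They have no positive lower bound, which is why the proof shows only that they do not tend to zero.

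\section{Conclusions}
We have given an elementary proof of the stability conditions of Huang \emph{et al.} for one-step controllable processes with independent packet losses. The cost in one slot is a weighted sum of AoI tail probabilities, and each of these is the probability that a window contains no delivered packet. An upper bound on this probability for a fixed length gives sufficiency. A lower bound, valid for every policy based on past packet outcomes, gives necessity.

\begin{thebibliography}{11}
\bibitem{Schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp. 163--187, 2007.

\bibitem{Sahai}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part~I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp. 3369--3395, 2006.

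\bibitem{Gatsis}
K.~Gatsis, H.~Hassani, and G.~J. Pappas, ``Latency-reliability tradeoffs for state estimation,'' arXiv:1810.11831, 2018.

\bibitem{Champati}
J.~P. Champati, M.~H. Mamduhi, K.~H. Johansson, and J.~Gross, ``Performance characterization using AoI in a single-loop networked control system,'' arXiv:1901.06694, 2019.

\bibitem{Etcibasi}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``When freshness is not enough: Distribution-aware age of information for networked LQR control,'' arXiv:2606.04361, 2026.

\bibitem{Huang}
K.~Huang, W.~Liu, Y.~Li, A.~Savkin, and B.~Vucetic, ``Wireless feedback control with variable packet length for Industrial IoT,'' arXiv:2005.13321, 2020.

\bibitem{HuangJIoT}
K.~Huang, W.~Liu, Y.~Li, B.~Vucetic, and A.~Savkin, ``Optimal downlink-uplink scheduling of wireless networked control for Industrial IoT,'' \emph{IEEE Internet Things J.}, vol.~7, no.~3, pp. 1756--1772, 2020.

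\bibitem{LiuMarkov}
W.~Liu, D.~E. Quevedo, Y.~Li, K.~H. Johansson, and B.~Vucetic, ``Remote state estimation with smart sensors over Markov fading channels,'' arXiv:2005.07871, 2020.

\bibitem{LiuSemi}
W.~Liu, D.~E. Quevedo, B.~Vucetic, and Y.~Li, ``Stability conditions for remote state estimation of multiple systems over semi-Markov fading channels,'' arXiv:2203.16826, 2022.

\bibitem{HoKalman}
B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol.~14, pp. 545--548, 1966.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.
\end{thebibliography}

\end{document}
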